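# Functional Autoregression on a Grid: The Nuclear Norm Estimator Learns Its Own Quadrature Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nuclear norm estimator of Wang, Zhao, Willett and Yau for a functional autoregressive (FAR) process observed at $n$ points over $T$ periods. The estimator replaces each integral by an equally weighted sum. We show that the fitted kernel departs from the true one so as to cancel the resulting quadrature error. On a random grid, and with a long enough series, its excess prediction risk is therefore of smaller order than the Monte Carlo rate $1/n$ incurred by the true kernel. This requires no smoothness of the curves and no eigenvalue condition. The gain is tied to the training grid, and disappears if the fitted kernel is applied to a fully observed curve. For Gaussian FAR(1) processes we determine the exact orders of the prediction risk and the estimation error as functions of $n$, $T$ and the tuning parameter. They reveal a regime in which tuning for prediction makes the estimation error increase with $T$. The same orders hold on equally spaced grids with $n^2$ in place of $n$.

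## 1 Introduction

Many time series, such as daily demand profiles, are sequences of curves. The standard model for them is the FAR process of order $D$,

$$X_t(r)=\sum_{d=1}^D\int_0^1A_d(r,s)X_{t-d}(s)\,ds+\epsilon_t(r),\qquad r\in[0,1].\tag{1}$$

For fully observed curves, estimation and prediction are treated by Bosq (2000) and Aue et al. (2015). Minimax prediction rates were obtained by Mas and Roche (2026).

In practice each curve is recorded at finitely many points $s_1,\dots,s_n$. Wang et al. (2020), hereafter WZWY, draw these points uniformly at random and consider forecasts of the form

$$\widehat X_t^B(r)=\sum_{d=1}^D\frac1n\sum_{j=1}^nB_d(r,s_j)X_{t-d}(s_j).\tag{2}$$

They choose $B=\widehat A$ by least squares over a nuclear norm ball in a reproducing kernel Hilbert space (RKHS). For kernels and curves of Sobolev smoothness $\alpha$, they bound both the estimation error and the prediction error by $n^{-2\alpha/(2\alpha+1)}+T^{-2\alpha/(2\alpha+1)}$. Discretized least squares is also standard in functional regression (Crambes et al., 2009; Wang et al., 2022). See Yan and Yao (2026) for minimax rates attained by a different method under noisy measurements.

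The usual analysis bounds the difference between the sum and the integral and adds it to the risk. However, $A$ is the right kernel for the integral, whereas least squares looks for the right kernel for the sum. What does it find, and how well does it predict?

In this paper we answer this question without altering the estimator. Let $\beta\ge0$ be the mean square smoothness of the curves, and put $p=2\alpha+2\beta+1$.

* The excess prediction risk is $O_P(n^{-p/(2\alpha+1)}+T^{-p/(p+1)})$, while using the true kernel in (2) gives order $1/n$ (Theorem 1). In the setting of WZWY, the grid has no effect on this bound once $n\ge\sqrt T$.
* To first order, $\widehat A-A$ cancels the sampling fluctuation of the grid. As a result, $\widehat A$ predicts worse from the whole curve than from its $n$ values (Theorem 2).
* For Gaussian processes we give matching upper and lower bounds on both errors (Theorems 3 and 4). The term $n^{-2\alpha/(2\alpha+1)}$ of WZWY is exact for the estimation error: it is the size of the correction that the estimator builds into the kernel.

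It is well known that weights adapted to the nodes can beat plain Monte Carlo. Examples are calibration (Deville and Särndal, 1992), division by an estimated density (Henmi et al., 2007; Delyon and Portier, 2016), kernel quadrature (Bach, 2017) and growing families of control variates (Portier and Segers, 2019). Our comparison kernel in Proposition 1 is a calibration rule of this kind. In those works the weights are designed for integration. Here they arise unintentionally, are learned from the time series, and share one norm constraint with the kernel. The exponent $p/(p+1)$ appears in Crambes et al. (2009) for independent data. A loss of accuracy under a change of grid has been reported for neural operators (Gao et al., 2025), and Theorem 2 gives its limit law in the present model.

Section 2 introduces the setting. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

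We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. We put $\langle f,g\rangle_n=n^{-1}\sum_if(s_i)g(s_i)$, with norm $\|\cdot\|_n$. For a bivariate function, $\|B\|_{\mathcal L^2}^2=\iint B^2$ and $\|B\|_{n\times n}^2=n^{-2}\sum_{i,j}B(s_i,s_j)^2$. Limits are taken as $n,T\to\infty$ for a fixed process, on which the constants $c,C$ may depend. "W.h.p." means with probability tending to one. For positive $Y$, we write $Y\gtrsim_Pa$ if $a/Y=O_P(1)$, and $Y\asymp_Pa$ if also $Y=O_P(a)$.

## 2 Functional Autoregressive Processes on a Grid

### 2.1 RKHS and quadrature operators

Let $\mathcal H$ be the RKHS of a kernel $\mathbb K$ with $\mathbb K(s,s)\le1$, and write $\mathbb K_s=\mathbb K(\cdot,s)$.

**Assumption 1.**
**a.** $\mathbb K(r,s)=\sum_j\mu_j\phi_j(r)\phi_j(s)$, where $\{\phi_j\}$ is an orthonormal basis of $\mathcal L^2$ and $\mu_j\asymp j^{-2\alpha}$ for some $\alpha>1/2$.
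**b.** $\sum_{j\le\ell}\phi_j(s)^2\asymp\ell$ uniformly in $s$ as $\ell\to\infty$.

The Sobolev spaces $W^{\alpha,2}$ of integer order satisfy this assumption (Lemma 4). Let $V_\ell=\operatorname{span}\{\phi_1,\dots,\phi_\ell\}$, and let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$.

An operator $B$ on $\mathcal H$ is identified with the kernel $B(r,s)=\langle\mathbb K_r,B\mathbb K_s\rangle_{\mathcal H}$. Its operator and nuclear norms are $\|B\|_{\rm op}\le\|B\|_*$. Both $B(r,\cdot)$ and $B(\cdot,s)$ have $\mathcal H$-norm at most $\|B\|_{\rm op}$. Define

$$Jf=\int\mathbb K_sf(s)\,ds,\qquad J_nf=\frac1n\sum_{i=1}^n\mathbb K_{s_i}f(s_i).$$

Then $BJf=\int B(\cdot,s)f(s)\,ds$, and $BJ_nf$ is the corresponding sum.

### 2.2 FAR processes with rough curves

**Assumption 2.**
**a.** $\|A_d\|_*<\infty$ for each $d$, and $I-\sum_dz^dA_dJ$ is invertible on $\mathcal L^2$ for all complex $|z|\le1$.
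**b.** The $\epsilon_t$ are i.i.d., centered and jointly measurable, and $\sup_s\mathbb E|\epsilon_t(s)|^q<\infty$ for every $q\geq 1$.

Under this assumption, (1) has the stationary solution $X_t=\epsilon_t+\sum_{j\ge1}\Psi_j\epsilon_{t-j}$. The norms of $\Psi_j:\mathcal L^2\to\mathcal H$ decay geometrically. The curves need not be continuous. We measure their regularity by

$$\omega_\ell=\mathbb E\|X_t-\Pi_\ell X_t\|^2,$$

which always tends to zero. The bound $\omega_\ell\le C\ell^{-2\beta}$ always holds with $\beta=0$. It holds with $\beta=\alpha$ when the curves are bounded in $\mathcal H$, as in WZWY.

WZWY also require $\mathbb E\langle v,X_t\rangle^2\ge\kappa_X\|v\|^2$ for all $v\in\mathcal H$. We do not use this condition. It cannot hold in infinite dimension, because $\sum_j\mathbb E\langle\phi_j,X_t\rangle^2<\infty$. For two-sided bounds we use the following instead.

**Assumption 3.** $D=1$, $A=A_1\ne0$, the noise is Gaussian, and for some $\beta>0$,

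$$\mathbb E\langle v,X_t\rangle^2\asymp\sum_jj^{-2\beta-1}\langle v,\phi_j\rangle^2\quad\text{uniformly in }v\in\mathcal L^2.$$

This implies $\omega_\ell\asymp\ell^{-2\beta}$. An example is $\epsilon_t=\sum_jj^{-\beta-1/2}\xi_{tj}\phi_j$ with independent standard normal $\xi_{tj}$, together with any stable nonzero kernel $\sum_{i\le q}\phi_i(r)a_i(s)$, where $a_i\in\mathcal H$.

## 3 Estimation Methodology and Main Results

Assumptions 1 and 2 hold throughout. Except in Section 3.4, the $s_i$ are i.i.d. uniform and independent of the process. The symbol $\mathbb E$ averages over the process with the grid held fixed.

### 3.1 Constrained estimation and the calibrated kernel

The estimator of WZWY is any measurable solution of

$$\widehat A\in\operatorname*{arg\,min}_{\|B_d\|_*\le\tau_d,\ d\le D}\ \sum_{t=D+1}^T\|X_t-\widehat X_t^B\|_n^2.\tag{3}$$

Let $m_t=X_t-\epsilon_t$ be the oracle forecast, which uses the true kernel and the whole curves. The excess risk of a fixed $B$ is

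$$\mathcal E(B)=\mathbb E\|\widehat X_t^B-m_t\|_n^2.$$

When $B=\widehat A$, this and all similar expectations refer to an independent copy of the process. Thus $\mathcal E(\widehat A)$ is the excess mean squared error over a long test period on the same grid.

The first result shows that a smooth modification of $A$ absorbs most of the quadrature error.

**Proposition 1.** *Let $\ell\to\infty$. Suppose either that $\ell^2\le n$, or that Assumption 3 holds and $\ell\le n/\log^2n$. W.h.p. there is a kernel $B^{(\ell)}$, depending only on $A$ and the grid, such that*

$$\|B_d^{(\ell)}-A_d\|_*^2\le\frac{C\ell^{2\alpha+1}}n,\qquad\|B_d^{(\ell)}-A_d\|_{\mathcal L^2}^2\le\frac{C\ell}n,\qquad\mathcal E(B^{(\ell)})=O_P\Big(\frac{\omega_\ell}n\Big).$$

The kernel $B^{(\ell)}$ makes the sum in (2) exact for curves in $V_\ell$. Any fixed slack in the constraint leaves room for $\ell\asymp n^{1/(2\alpha+1)}$.

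### 3.2 Consistency and the limit of the fitted kernel

**Theorem 1.** *Suppose $\omega_\ell\le C\ell^{-2\beta}$ for some $\beta\ge0$, and let $p=2\alpha+2\beta+1$. For any fixed $\tau_d>\|A_d\|_*$,*

$$\mathcal E(\widehat A)=O_P\Big(n^{-\frac p{2\alpha+1}}+T^{-\frac p{p+1}}\Big).$$

*If $T^{p/(p+1)}/n\to\infty$, then $\mathcal E(\widehat A)=o_P(1/n)$, even when $\beta=0$.*

For curves in $\mathcal H$ the bound is $n^{-(4\alpha+1)/(2\alpha+1)}+T^{-(4\alpha+1)/(4\alpha+2)}$. The exponent of $n$ is more than twice that of WZWY.

To describe $\widehat A$ itself, let $P_n$ be the empirical measure of the grid and $P$ the uniform law. Define

$$\mathcal E_\infty(B)=\mathbb E\Big\|\sum_d(B_d-A_d)JX_{t-d}\Big\|^2,$$

the excess risk when $B$ is applied to whole curves. Let $\mathcal E'(B)$ be $\mathbb E\|\widehat X_t^B-m_t\|^2$ when (2) is computed on a new independent uniform grid of size $n$.

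Finally, regard $F(s)=\sum_dA_d(\cdot,s)X_{t-d}(s)$ as an element of the Hilbert space $\mathbb L$ of random curves, with norm $\|Y\|_{\mathbb L}^2=\mathbb E\|Y\|^2$. Let $\mathbb G,\mathbb G'$ be independent centered Gaussian elements of $\mathbb L$ with the covariance of $F(s_1)$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mathbb E\langle v,\epsilon_t\rangle^2>0$ for every nonzero $v\in\mathcal L^2$. Then $\|\widehat A_d-A_d\|_{\mathcal L^2}\to0$ in probability. If moreover $T^{p/(p+1)}/n\to\infty$, then*

$$\Big\|\sum_d(\widehat A_d-A_d)JX_{t-d}+\int F\,d(P_n-P)\Big\|_{\mathbb L}=o_P(n^{-1/2}),\tag{4}$$

*and*

$$n\big(\mathcal E(\widehat A),\ \mathcal E(A),\ \mathcal E_\infty(\widehat A),\ \mathcal E'(\widehat A)\big)\ \Rightarrow\ \big(0,\ \|\mathbb G\|_{\mathbb L}^2,\ \|\mathbb G\|_{\mathbb L}^2,\ \|\mathbb G-\mathbb G'\|_{\mathbb L}^2\big).$$

*If $A\ne0$, then $\mathbb G\ne0$ almost surely.*

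By (4), $\widehat A_d(r,s)\,ds$ acts like $A_d(r,s)\{ds-(P_n-P)(ds)\}$. This is the first order effect of dividing $A_d$ by an estimated density of the grid. Applied to a whole curve, the fitted kernel reproduces the quadrature error of the training grid with the opposite sign. On a new grid the two errors add, and the mean of the limit doubles.

WZWY remark that the kernel cannot be recovered from discrete measurements unless the curves are regular. Theorem 2 shows that on a random grid, smoothness of the kernel is enough.

### 3.3 Exact rates and the choice of the tuning parameter

No kernel can improve on the Monte Carlo rate without moving away from $A$, however it is computed.

**Proposition 2.** *Suppose Assumption 3 holds. There is $c>0$ such that, if $\ell\to\infty$ and $\ell\le n/\log^2n$, then w.h.p. every bounded $B$ satisfies*

$$\ell^{2\beta+1}\mathcal E(B)+\|B-A\|_{n\times n}^2\ge c\,\ell/n,\tag{5}$$

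$$\ell^{2\beta+1}\mathcal E(B)+\ell^{-2\alpha}\|B-A\|_{\rm op}^2\ge c\,\ell/n.\tag{6}$$

We now let the radius $\tau=\tau_1$ depend on $n$ and $T$. Define

$$k_1=(n\tau^2)^{\frac1{2\alpha+1}},\qquad k_2=(T\tau^2)^{\frac1{p+1}},\qquad k=\min(k_1,k_2).$$

The constraint allows the estimator to correct the quadrature rule up to frequency $k_1$, or to fit the noise up to frequency $k_2$. Our main result says that the smaller of the two determines both errors.

**Theorem 3.** *Suppose Assumption 3 holds. Let $\tau$ be deterministic with $\liminf\tau>\|A\|_*$, and suppose that $k=o(n/\log^2n)$ and $k=o(T/\log^3T)$. Then*

$$\mathcal E(\widehat A)\asymp_P\tau^2k^{-p},\qquad\|\widehat A-A\|_{\mathcal L^2}^2\asymp_P\tau^2k^{-2\alpha}.$$

*In particular, for every fixed $\tau>\|A\|_*$,*

$$\mathcal E(\widehat A)\asymp_Pn^{-\frac p{2\alpha+1}}+T^{-\frac p{p+1}},\qquad\|\widehat A-A\|_{\mathcal L^2}^2\asymp_Pn^{-\frac{2\alpha}{2\alpha+1}}+T^{-\frac{2\alpha}{p+1}}.$$

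The lower bounds hold for each process satisfying Assumption 3, however smooth its kernel. The grid term of the estimation error agrees with WZWY. The term in $T$ is slower than theirs, which relied on $\kappa_X>0$.

For long series, a fixed radius is not the best choice for prediction.

**Corollary 1.** *Suppose Assumption 3 holds and $T\asymp n^\varrho$, where $(p+1)/(2\alpha+1)<\varrho<2\beta+2$. Put $k_*=(T/n)^{1/(2\beta+1)}$ and $\tau_*=(k_*^{2\alpha+1}/n)^{1/2}$. Then $\tau_*\to\infty$, and for $\tau=\tau_*$,*

$$\mathcal E(\widehat A)\asymp_P\frac1n\Big(\frac nT\Big)^{\frac{2\beta}{2\beta+1}},\qquad\|\widehat A-A\|_{\mathcal L^2}^2\asymp_P\frac1n\Big(\frac Tn\Big)^{\frac1{2\beta+1}}.$$

*No deterministic choice of $\tau$ gives a prediction risk of smaller order.*

In this regime additional curves are spent on learning the quadrature rule. They improve the forecasts and worsen the estimated kernel. Fine structure in a kernel tuned for prediction may therefore reflect the grid rather than the dynamics.

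### 3.4 Equally spaced grids

The numerical work of WZWY uses equally spaced points and $\alpha=2$. On such a grid, the leading quadrature error comes from the two endpoints.

**Theorem 4.** *Let $s_i=i/n$ and $\mathcal H=W^{\alpha,2}$ for an integer $\alpha\ge2$. Suppose that Assumption 3 holds with $\beta>2$, that the noise has continuous paths, and that $A(\cdot,0)$ and $A(\cdot,1)$ are not both zero. Then Theorem 3 holds with $k_1=(n^2\tau^2)^{1/(2\alpha+1)}$, provided $k=o(\sqrt n/\log n)$. In particular, for fixed $\tau>\|A\|_*$,*

$$\mathcal E(\widehat A)\asymp_Pn^{-\frac{2p}{2\alpha+1}}+T^{-\frac p{p+1}},\qquad\|\widehat A-A\|_{\mathcal L^2}^2\asymp_Pn^{-\frac{4\alpha}{2\alpha+1}}+T^{-\frac{2\alpha}{p+1}}.$$

## 4 Conclusion

Discretized least squares estimates a transition kernel and a quadrature rule together. This accounts for both its fast prediction rate on the training grid and its slow estimation rate. Our lower bounds concern the estimator (3) and forecasts of the form (2); they are not minimax bounds over all procedures. The two-sided results are limited to Gaussian FAR(1) processes and deterministic radii. Cross-validated radii and measurement error remain to be studied.

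## Appendix

Put $\ell_n=\lfloor n/\log^2n\rfloor$ and $\gamma=\beta+1/2$. We write $\bar n$ for $n$ wherever it measures quadrature accuracy, so that Appendix F can reuse the arguments with $\bar n=n^2$. A generic curve is denoted by $X$, and $R_\ell=X-\Pi_\ell X$.

We view $B=(B_1,\dots,B_D)$ as an operator from $\mathcal H^D$ to $\mathcal H$. With $x_t=(J_nX_{t-d})_{d\le D}$, we have $\widehat X_t^B=Bx_t$. Put $\mathcal Q(\Delta)=\mathbb E\|\Delta x_t\|_n^2$.

### A Results related to the grid

Let $\|f\|_{(\nu)}^2=\sum_jj^{2\nu}\langle f,\phi_j\rangle^2$, so that $\|f\|_{(\alpha)}\asymp\|f\|_{\mathcal H}$. Summing Assumption 1b over dyadic blocks gives, for $\nu>1/2$,

$$\sup_s\sum_{j>\ell}j^{-2\nu}\phi_j(s)^2\le C\ell^{1-2\nu}.\tag{7}$$

A function with $\|f\|_{(\nu)}<\infty$ is identified with its uniformly convergent expansion.

**Lemma 1** (Rudelson, 1999; Vershynin, 2012, Theorem 5.48). *Let $z_1,\dots,z_M$, $M\ge2$, be i.i.d. in a separable Hilbert space, with $\|E\,z_1\otimes z_1\|_{\rm op}\le1$. Put $\kappa=M^{-1}(\log M)\,E\max_i\|z_i\|^2$. Then*

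$$E\Big\|M^{-1}\sum_iz_i\otimes z_i-E\,z_1\otimes z_1\Big\|_{\rm op}\le C(\sqrt\kappa+\kappa).$$

The cited bound is dimension free, so it extends to Hilbert spaces by finite-dimensional projection.

Define $G_\ell=(\langle\phi_i,\phi_j\rangle_n)_{i,j\le\ell}$, and define $U_\ell:\mathcal H\to\mathbb R^\ell$ by

$$U_\ell h=\big(\langle h,\phi_j\rangle_n-\langle h,\phi_j\rangle\big)_{j\le\ell}.$$

**Lemma 2.**

**a.** *Let $\nu=\alpha$, or $\nu=\gamma$ under Assumption 3. There is $\eta_n\to0$ such that w.h.p., for all $f$,*
$$\big|\|f\|_n^2-\|f\|^2\big|\le\eta_n\big(\|f\|^2+\ell_n^{-2\nu}\|f\|_{(\nu)}^2\big).$$

**b.** *Fix a nonzero $a\in\mathcal H$. If $\ell\to\infty$ and $\ell\le\ell_n$, then w.h.p. $\|U_\ell\|_{\rm op}^2\le C\ell/\bar n$ and $|U_\ell a|^2\ge c\ell/\bar n$.*

**c.** *For $0\le\ell\le\ell_n$, we have $\mathbb E\|R_\ell\|_n^2=O_P(\omega_\ell)$ and $\mathbb E\|(J_n-J)R_\ell\|_{\mathcal H}^2=O_P(\omega_\ell/\bar n)$.*

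*Proof.* **a.** Apply Lemma 1 to $z(s_i)$, where $z(s)=\big(\phi_j(s)\{1+(j/\ell_n)^{2\nu}\}^{-1/2}\big)_{j\ge1}$. By Assumption 1b and (7), $|z(s)|^2\le C\ell_n$. Hence $\kappa\to0$.

**b.** Let $Z(s)$ be either $(a(s)\phi_j(s))_{j\le\ell}\in\mathbb R^\ell$ or $(\phi_j(s)\mathbb K_s)_{j\le\ell}\in\mathcal H^\ell$. Then $Y=\|\int Z\,d(P_n-P)\|^2$ equals $|U_\ell a|^2$ in the first case and the squared Hilbert–Schmidt norm of $U_\ell$ in the second.

In both cases $\|Z\|^2\le C\ell$ and $\int\|Z\|^2\asymp\ell$. By orthonormality of the $\phi_j$ and boundedness of $a$ and $\mathbb K$, also $\|\int Z\otimes Z\|_{\rm op}\le C$. So $nY$ has mean $\int\|Z\|^2+O(1)$. Separating diagonal and off-diagonal terms shows that its variance is at most $C(\ell^2/n+\ell)=o(\ell^2)$. Chebyshev's inequality gives the claim.

**c.** The means of the two quantities over the grid are $\omega_\ell$ and at most $\omega_\ell/n$. ∎

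We work from now on within the event of Lemma 2a. For $1\le\ell\le\ell_n$ it gives

$$\|G_\ell-I\|_{\rm op}\le2\eta_n,\qquad\|f-\Pi_\ell f\|_n\le2\ell^{-\nu}\|f\|_{(\nu)},\qquad\|J_n-J\|_{\rm op}\le C\eta_n,\tag{8}$$

where the last norm is taken on $\mathcal H$. In particular, $|(\langle f,\phi_j\rangle_n)_{j\le\ell}|\le2\|f\|_n$ for every $f$. Applying Lemma 2a in each variable of a kernel gives

$$\|\Delta\|_{n\times n}^2\le4\|\Delta\|_{\mathcal L^2}^2+C\ell_n^{-2\alpha}\|\Delta\|_{\rm op}^2,\tag{9}$$

and the same inequality with $\|\Delta\|_{n\times n}$ and $\|\Delta\|_{\mathcal L^2}$ exchanged.

Now suppose Assumption 3 holds. By (7), the series $\sum_j\langle X,\phi_j\rangle\phi_j(s)$ converges in mean square for every $s$. It equals $X(s)$ for almost every $s$, and hence almost surely at all grid points. Passing to the limit from finite sums, we obtain for $a,b\in\mathcal H$

$$\mathbb E\big(\langle b,X\rangle_n-\langle a,X\rangle\big)^2\asymp\sum_jj^{-2\gamma}\big(\langle b,\phi_j\rangle_n-\langle a,\phi_j\rangle\big)^2.\tag{10}$$

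The same holds for $\Pi_\ell X$ and $R_\ell$, with the sum restricted to $j\le\ell$ and $j>\ell$ respectively. Likewise, $\mathbb ER_\ell(s_i)^2\le C\ell^{-2\beta}$.

Let $h\in\mathcal H$, and let $\theta$ be the vector of its first $\ell$ coefficients. By (8), the vector $(\langle h,\phi_j\rangle_n)_{j\le\ell}$ is within $C\ell^{-\alpha}\|h\|_{\mathcal H}$ of $G_\ell\theta$. By (10), its squared length is at most $C\ell^{2\gamma}\mathbb E\langle h,X\rangle_n^2$. Also, $\|h\|_n\le2|\theta|+C\ell^{-\alpha}\|h\|_{\mathcal H}$. Taking $h=\Delta(s_i,\cdot)$ and averaging over $i$ yields

$$\|\Delta\|_{n\times n}^2\le C\big\{\ell^{2\gamma}\mathcal Q(\Delta)+\ell^{-2\alpha}\|\Delta\|_{\rm op}^2\big\},\qquad1\le\ell\le\ell_n.\tag{11}$$

### B Proof of Propositions 1 and 2

*Proof of Proposition 1.* Define $M:\mathcal H\to\mathcal H$ by

$$Mh=h-\sum_{j\le\ell}(G_\ell^{-1}U_\ell h)_j\phi_j.$$

Then $\langle Mh,f\rangle_n=\langle h,f\rangle$ for every $f\in V_\ell$. Put $B_d^{(\ell)}=A_dM^*$, so that $B_d^{(\ell)}(r,\cdot)=M[A_d(r,\cdot)]$. We have

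$$\|Mh-h\|\le2|U_\ell h|,\qquad\|Mh-h\|_{\mathcal H}\le C\ell^\alpha|U_\ell h|.$$

The first two claims follow from Lemma 2b and the bound $\|A_d(M-I)^*\|_*\le\|A_d\|_*\|M-I\|_{\rm op}$.

For the third claim, let $v=(\langle R_\ell,\phi_j\rangle_n)_{j\le\ell}$. Exactness on $V_\ell$ gives

$$\langle Mh,X\rangle_n-\langle h,X\rangle=\langle h,(J_n-J)R_\ell\rangle_{\mathcal H}-v^\top G_\ell^{-1}U_\ell h.$$

Taking $h=A_d(s_i,\cdot)$, we obtain

$$\mathcal E(B^{(\ell)})\le C\,\mathbb E\|(J_n-J)R_\ell\|_{\mathcal H}^2+C(\ell/\bar n)\,\|\mathbb Evv^\top\|_{\rm op}.$$

By Lemma 2c, it remains to show that $\|\mathbb Evv^\top\|_{\rm op}=O_P(\omega_\ell/\ell)$.

Since $R_\ell\perp V_\ell$, the mean of $\mathbb E|v|^2$ over the grid is at most $C\ell\omega_\ell/n$. This suffices when $\ell^2\le n$. Under Assumption 3, let $f\in V_\ell$ with $\|f\|=1$. By (10) and (8),

$$\mathbb E\langle f,R_\ell\rangle_n^2\le C\sup\big\{\langle f,g\rangle_n^2:\ \Pi_\ell g=0,\ \|g\|_{(\gamma)}\le1\big\}\le C\ell^{-2\gamma}\asymp\omega_\ell/\ell.\qquad∎$$

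*Proof of Proposition 2.* Choose $\psi\in\mathcal H$ with $a=A^*J\psi\ne0$. Put

$$a_n=A^*J_n\psi,\qquad h=(B-A)^*J_n\psi,\qquad u=U_\ell a_n.$$

By (8), $\|a_n-a\|_{\mathcal H}\to0$. Lemma 2b therefore gives $|u|^2\ge c\ell/\bar n$ w.h.p. Moreover,

$$\langle\psi,BJ_nX-AJX\rangle_n=\langle a_n+h,X\rangle_n-\langle a_n,X\rangle.$$

By (10), the vector $w=u+(\langle h,\phi_j\rangle_n)_{j\le\ell}$ satisfies $|w|^2\le C\ell^{2\gamma}\mathcal E(B)$. Since $|w-u|\le2\|h\|_n\le C\|B-A\|_{n\times n}$, inequality (5) follows.

For (6), let $\ell'=\lfloor c_0\ell\rfloor$. If $c_0$ is a small enough constant, Lemma 2b shows that w.h.p. the first $\ell'$ coordinates of $u$ have length at most $|u|/2$. Let $\theta\in\mathbb R^\ell$ be the coefficient vector of $\Pi_{\ell'}h$. It is supported on those coordinates, so $|u+\theta|\ge\sqrt3\,|u|/2$. By (8),

$$|u+G_\ell\theta|\ge\tfrac12|G_\ell^{-1}u+\theta|\ge\tfrac14|u|.$$

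On the other hand,

$$|u+G_\ell\theta|\le|w|+2\|h-\Pi_{\ell'}h\|_n\le|w|+C\ell^{-\alpha}\|B-A\|_{\rm op}.$$

This proves (6). None of the events used depends on $B$. ∎

### C Proof of Theorem 1

Let $N=T-D$ and $\tau=\max_d\tau_d$. Define

$$\widehat{\mathcal E}(B)=\frac1N\sum_t\|Bx_t-m_t\|_n^2,\qquad\mathcal W(\Delta)=\frac1N\sum_t\langle\epsilon_t,\Delta x_t\rangle_n.$$

Expanding the squares in (3) shows that every feasible $B$ satisfies

$$\widehat{\mathcal E}(\widehat A)\le\widehat{\mathcal E}(B)+2\mathcal W(\widehat A-B).\tag{12}$$

Let $\Gamma=\mathbb E\,x_t\otimes x_t$, and let $\widehat\Gamma$ be its sample version.

**Lemma 3.** *Let $1\le\ell\le\ell_n$ and $\lambda\ge\omega_\ell\ell^{-2\alpha-1}$. Suppose that one of the following holds:*

*(i) $\lambda\ge T^{-1+c}$;*

*(ii) the noise is Gaussian, $\lambda\ge T^{-C}$ and $\ell=o(T/\log^3T)$.*

*Then w.h.p.*

$$\tfrac12(\Gamma+\lambda)\preceq\widehat\Gamma+\lambda\preceq2(\Gamma+\lambda).\tag{13}$$

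*If $B_0$ depends on the data only through the grid and is feasible w.h.p., then*

$$\mathcal Q(\widehat A-B_0)+\mathcal E(\widehat A)=O_P\big(\mathcal E(B_0)+\lambda\tau^2+\ell/T\big).$$

*Proof.* **Step 1.** The space $V=V_\ell+J_nV_\ell$ has dimension at most $2\ell$. By (8), the $\mathcal H$-distance from $J_nX$ to $V$ is at most

$$\sup\{\langle h,R_\ell\rangle_n:\|h\|_{\mathcal H}\le1,\ \Pi_\ell h=0\}\le C\ell^{-\alpha}\|R_\ell\|_n.$$

We compute the trace of $\Gamma(\Gamma+\lambda)^{-1}$ by bounding its quadratic form by that of $I$ on $V^D$, and by that of $\Gamma/\lambda$ on the orthogonal complement. With Lemma 2c, this gives

$$\mathcal N:=\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}\le2D\ell+C\lambda^{-1}\ell^{-2\alpha}\mathbb E\|R_\ell\|_n^2=O_P(\ell).$$

**Step 2.** Condition on the grid and put $z_t=(\Gamma+\lambda)^{-1/2}x_t$. Let $\tilde z_t$ retain only the terms involving $\epsilon_{t-1},\dots,\epsilon_{t-g}$, where $g=\lceil C_1\log T\rceil$. The $\Psi_j$ decay geometrically, and $\lambda^{-1}$ is at most polynomial in $T$. Hence, for large $C_1$, this truncation changes the population covariance by $o(1)$ and the sample covariance by $o_P(1)$ in operator norm.

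The covariance of $\tilde z_t$ is at most $I$. Within each residue class modulo $g$, the $\tilde z_t$ form an i.i.d. sample of size of order $T/\log T$.

Since $\|J_nf\|_{\mathcal H}\le n^{-1}\sum_i|f(s_i)|$, Assumption 2b gives $\mathbb E\max_t\|\tilde z_t\|^2\le C_q\lambda^{-1}T^{2/q}$ for every $q\ge2$. For Gaussian noise, we also have $\mathbb E\max_t\|\tilde z_t\|^2\le C\mathcal N\log T$. In either case $\kappa\to0$ in probability in Lemma 1. Averaging its bound over the residue classes proves (13).

**Step 3.** Put $\Delta=\widehat A-B_0$, $\Delta_i=\Delta^*\mathbb K_{s_i}$ and $\xi_i=N^{-1}\sum_t\epsilon_t(s_i)z_t$. The summands of $\xi_i$ are martingale differences, so $\mathbb E\|\xi_i\|^2\le C\mathcal N/T$. Since $\|\Delta_i\|_{\mathcal H^D}\le C\tau$, the Cauchy–Schwarz inequality gives

$$|\mathcal W(\Delta)|=\Big|\frac1n\sum_i\langle(\Gamma+\lambda)^{1/2}\Delta_i,\xi_i\rangle_{\mathcal H^D}\Big|\le O_P\big(\sqrt{\ell/T}\big)\{\mathcal Q(\Delta)+\lambda\tau^2\}^{1/2}.$$

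By (13), the triangle inequality and (12),

$$\mathcal Q(\Delta)\le C\{\widehat{\mathcal E}(B_0)+|\mathcal W(\Delta)|+\lambda\tau^2\}.$$

Finally, $\mathbb E\widehat{\mathcal E}(B_0)=\mathcal E(B_0)$ and $\mathcal E(\widehat A)\le2\mathcal Q(\Delta)+2\mathcal E(B_0)$. Solving the resulting quadratic inequality completes the proof. ∎

*Proof of Theorem 1.* Take

$$\ell=\big\lfloor\min\big(c_0n^{1/(2\alpha+1)},\,T^{1/(p+1)}\big)\big\rfloor,\qquad\lambda=\omega_\ell\ell^{-2\alpha-1}+T^{-p/(p+1)}.$$

For small $c_0$ we have $\ell^2\le n$, and Proposition 1 shows that $B_0=B^{(\ell)}$ is feasible w.h.p. Both $\omega_\ell/n$ and $\ell/T$ are $O(\lambda)$. Lemma 3 gives $\mathcal E(\widehat A)=O_P(\lambda)$, which is the stated bound.

For $\beta>0$, the last assertion follows from this bound. For $\beta=0$, its hypothesis forces $\ell\asymp n^{1/(2\alpha+1)}$. Then $n\lambda\le C\omega_\ell+o(1)\to0$. ∎

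### D Proof of Theorem 2

Put $x^\circ=(JX_{t-d})_{d\le D}$, $y=x_t-x^\circ$ and $\Delta=\widehat A-A$. Let $y'$ be the analogue of $y$ for the new grid. We have

$$\Delta x^\circ+Ay=(\widehat Ax_t-m_t)-\Delta y,\qquad Ay=\int F\,d(P_n-P).\tag{14}$$

By Lemma 2, $\mathbb E\|y\|_{\mathcal H^D}^2=O_P(1/n)$ and

$$\|\widehat Ax_t-m_t\|_{\mathbb L}^2\le2\mathcal E(\widehat A)+C\ell_n^{-2\alpha}=2\mathcal E(\widehat A)+o(1/n).\tag{15}$$

**Step 1.** By (14), (15) and Theorem 1, $\|\Delta x^\circ\|_{\mathbb L}=o_P(1)$.

The covariance $\Gamma^\circ$ of $x^\circ$ is injective. Indeed, let $h_1,\dots,h_D\in\mathcal L^2$, and let $d_0$ be the first index with $h_{d_0}\ne0$. Then

$$\mathbb E\Big(\sum_d\langle h_d,X_{t-d}\rangle\Big)^2\ge\mathbb E\langle h_{d_0},\epsilon_t\rangle^2>0.\tag{16}$$

Hence $\Gamma^\circ$ has dense range. For $h\in\mathcal H^D$, the Cauchy–Schwarz inequality gives $\|\Delta\Gamma^\circ h\|\le C\|h\|_{\mathcal H^D}\|\Delta x^\circ\|_{\mathbb L}$. Since $\|\Delta\|_{\rm op}\le C$, it follows that $\|\Delta h\|=o_P(1)$ for every fixed $h\in\mathcal H^D$.

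With $\Phi_j=\sqrt{\mu_j}\phi_j$, we conclude that $\|\Delta_d\|_{\mathcal L^2}^2=\sum_j\mu_j\|\Delta_d\Phi_j\|^2=o_P(1)$.

**Step 2.** Let $\Pi_L$ act on each component of $y$. For fixed $L$, Step 1 gives $\|\Delta\Pi_Ly\|_{\mathbb L}=o_P(n^{-1/2})$. The mean over the grid of $\mathbb E\|y-\Pi_Ly\|_{\mathcal H^D}^2$ is at most $Cn^{-1}\sum_{j>L}\mu_j$. Letting $L\to\infty$ shows that $\|\Delta y\|_{\mathbb L}=o_P(n^{-1/2})$. The same holds for $y'$. Now (4) follows from (14), (15) and Theorem 1.

**Step 3.** By the central limit theorem in $\mathbb L$, $\sqrt n(Ay,Ay')\Rightarrow(\mathbb G,\mathbb G')$. Up to terms of order $o_P(1/n)$,

$$\mathcal E(A)=\|Ay\|_{\mathbb L}^2,\qquad\mathcal E_\infty(\widehat A)=\|Ay\|_{\mathbb L}^2,\qquad\mathcal E'(\widehat A)=\|Ay'-Ay\|_{\mathbb L}^2.$$

The first relation follows from (8), and the second from (4). For the third, note that the error on the new grid is $\Delta x^\circ+Ay'+\Delta y'$. This proves the joint limit.

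Finally, a Gaussian element with nonzero covariance is nonzero almost surely. If $\mathbb G$ had zero covariance, $F$ would be almost everywhere constant, so $\int Fg=0$ for $g(s)=\operatorname{sign}(s-1/2)$. By (16), $A_d(r,\cdot)g=0$ for all $d$ and almost all $r$. Hence $A=0$. ∎

### E Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\delta=\tau^2k^{-p}$ and $\delta'=\tau^2k^{-2\alpha}=k^{2\gamma}\delta$. By the definitions of $k_1$ and $k_2$,

$$\frac{k^{-2\beta}}{\bar n}=\Big(\frac k{k_1}\Big)^{2\alpha+1}\delta,\qquad\frac k{\bar n}=\Big(\frac k{k_1}\Big)^{2\alpha+1}\delta',\qquad\frac kT=\Big(\frac k{k_2}\Big)^{p+1}\delta.\tag{17}$$

Since $k=o(\ell_n)$, the last term in (9) is $o(\delta')$ whenever $\|\Delta\|_{\rm op}\le2\tau$. We may therefore pass between the two kernel norms at scale $\delta'$.

**Step 1: upper bounds.** Let $\ell=\lfloor c_0k\rfloor$, $B_0=B^{(\ell)}$ and $\Delta=\widehat A-B_0$. For small $c_0$, Proposition 1 gives w.h.p.

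$$\|B_0\|_*\le(1-c)\tau.\tag{18}$$

Apply Lemma 3(ii) with $\lambda=C\ell^{-p}$. By Proposition 1 and (17), both $\mathcal Q(\Delta)$ and $\mathcal E(\widehat A)$ are $O_P(\delta)$. Then (11) gives $\|\Delta\|_{n\times n}^2=O_P(\delta')$. Also, $\|B_0-A\|_{\mathcal L^2}^2\le Ck/\bar n\le C\delta'$. This proves both upper bounds.

For the lower bounds, we may pass to subsequences. It then suffices to treat the two cases $k\asymp k_1$ and $k=k_2=o(k_1)$.

**Step 2: the case $k\asymp k_1$.** Apply (6) at level $L=\lceil C_1k_1\rceil$. Its second term is at most $4C_1^{-2\alpha-1}L/\bar n$. For large $C_1$, this gives $\mathcal E(\widehat A)\ge c\delta$ w.h.p.

Next apply (5) at level $L=\lceil c_1k\rceil$. On the event $\mathcal E(\widehat A)\le C_2\delta$, its first term is at most $CC_2c_1^{2\beta}L/\bar n$. By Step 1, this event has probability arbitrarily close to one for large $C_2$. Choosing $c_1$ small after $C_2$ gives $\|\widehat A-A\|_{n\times n}^2\gtrsim_Pk/\bar n\asymp\delta'$.

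**Step 3: in the case $k=k_2=o(k_1)$, the estimator fits the noise.** Now $\delta=k/T$, and (17) gives

$$\mathcal E(B_0)=o_P(\delta),\qquad\widehat{\mathcal E}(B_0)=o_P(\delta),\qquad\|B_0-A\|_{\mathcal L^2}^2=o_P(\delta').\tag{19}$$

In the spirit of Chatterjee (2014), we compare $\widehat A$ with a feasible kernel that is aligned with the noise.

By (8) and (10), every $h\in V_\ell$ satisfies $\|h\|_{\mathcal H}^2\le C\ell^p\,\mathbb E\langle h,X\rangle_n^2$. Choose a basis $h_1,\dots,h_\ell$ of $V_\ell$ for which $\zeta_t=(\langle h_j,X_{t-1}\rangle_n)_{j\le\ell}$ has identity covariance.

Fix $\psi\in\mathcal H$ with $\mathbb E\langle\psi,\epsilon_t\rangle^2>0$. The covariance of $\epsilon_t$ is dominated by that of $X_t$. Hence Lemma 2c at level $0$ shows that $\mathbb E\langle\psi,\epsilon_t\rangle_n^2\ge c$ w.h.p. Put

$$S=\frac1N\sum_t\langle\psi,\epsilon_t\rangle_n\zeta_t,\qquad\text{so that}\quad\mathbb E|S|^2\ge c\,\ell/T.$$

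Given the grid, $|S|^2$ is a nonnegative polynomial of degree four in Gaussian variables. Any such polynomial $Y$ with $EY>0$ satisfies $\Pr(Y\le x\,EY)\le Cx^{1/4}$ for all $x>0$, with an absolute constant $C$ (Carbery and Wright, 2001, Theorem 8). Therefore $|S|\gtrsim_P\sqrt\delta$.

Let $h=\sum_jS_jh_j/|S|$, and define

$$B_1(r,s)=B_0(r,s)+c_2\sqrt\delta\,\psi(r)h(s).$$

The added kernel has nuclear norm at most $Cc_2\tau$. By (18), $B_1$ is feasible for small $c_2$. Moreover $\langle h,(\Gamma+\lambda)h\rangle_{\mathcal H}\le C$, so (13) and (19) give $\widehat{\mathcal E}(B_1)\le Cc_2^2\delta+o_P(\delta)$. Applying (12) with $B=B_1$ yields

$$2\mathcal W(\Delta)\ge2\mathcal W(B_1-B_0)-\widehat{\mathcal E}(B_1)\ge2c_2\sqrt\delta\,|S|-Cc_2^2\delta-o_P(\delta).$$

Thus, for every $\varepsilon>0$, a small enough choice of $c_2$ gives a constant $c_3>0$ with

$$\liminf\Pr\{\mathcal W(\Delta)\ge c_3\delta\}\ge1-\varepsilon.\tag{20}$$

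**Step 4: fitting the noise forces both errors.** Let $L=\lceil c_4k\rceil$. In $\mathcal W(\Delta)$, split each $X_{t-1}$ into its projection on $V_L$ and the remainder.

Let $w_t\in\mathbb R^L$ be the vector of the first $L$ coefficients of $X_{t-1}$, standardized to have identity covariance. Then $\langle\Delta(s_i,\cdot),\Pi_LX_{t-1}\rangle_n=\theta_i^\top w_t$ for some vectors $\theta_i$. By (10), $n^{-1}\sum_i|\theta_i|^2\le C\mathcal Q(\Delta)$. The Cauchy–Schwarz inequality gives

$$\mathcal W(\Delta)\le C\xi'\sqrt{\mathcal Q(\Delta)}+\xi''\|\Delta\|_{n\times n},\tag{21}$$

where

$$\xi'^2=\frac1n\sum_i\Big|\frac1N\sum_t\epsilon_t(s_i)w_t\Big|^2,\qquad\xi''^2=\frac1{n^2}\sum_{i,j}\Big(\frac1N\sum_t\epsilon_t(s_i)\,(X_{t-1}-\Pi_LX_{t-1})(s_j)\Big)^2.$$

By orthogonality of martingale differences, $\mathbb E\xi'^2\le CL/T$ and $\mathbb E\xi''^2\le CL^{-2\beta}/T$.

By Step 1 and Markov's inequality, the first term in (21) is at most $C_\varepsilon\sqrt{c_4}\,\delta$ with probability at least $1-\varepsilon$. Here $C_\varepsilon$ does not depend on $c_4$. Choose $c_4$ so that this bound is at most $c_3\delta/2$. Then (20) and (21) give

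$$\|\Delta\|_{n\times n}^2\gtrsim_P\delta^2Tk^{2\beta}=\delta'.$$

Now apply (11) at level $\lceil C_3k\rceil$. Its second term is at most $CC_3^{-2\alpha}\delta'$, so taking $C_3$ large gives $\mathcal Q(\Delta)\gtrsim_P\delta$. By (19) and the triangle inequality, $\mathcal E(\widehat A)\gtrsim_P\delta$ and $\|\widehat A-A\|_{\mathcal L^2}^2\gtrsim_P\delta'$. ∎

*Proof of Corollary 1.* At $\tau=\tau_*$ we have $k_1=k_2=k_*\le n^{1-c}$, so Theorem 3 gives the displayed orders. The prediction risk there is of order $k_*/T=k_*^{-2\beta}/n$.

For an arbitrary radius, put $\bar k=n/\log^3n$ and pass to subsequences. There are three cases.

*If $\tau=O(\tau_*)$,* apply (6) at a large constant multiple of $k_*$. This gives $\mathcal E(\widehat A)\ge ck_*^{-2\beta}/n$ w.h.p.

*If $\tau/\tau_*\to\infty$ and $k_2\le\bar k$,* then $k=k_2\ge k_*$. Theorem 3 gives $\mathcal E(\widehat A)\asymp_Pk_2/T\ge k_*/T$.

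*If $k_2>\bar k$,* let $\bar\tau<\tau$ be the radius at which $k_2=\bar k$. Since $\bar\tau/\tau_*\to\infty$, the construction of Step 3 applies to $\bar\tau$. Its kernels $B_0$ and $B_1$ remain feasible at radius $\tau$. Hence (20) holds for $\Delta=\widehat A-B_0$, with $\delta=\bar k/T$.

The vectors $x_t$ lie in a space of dimension at most $n$. Standardizing them as in Step 4 gives $\mathcal W(\Delta)\le O_P(\sqrt{n/T})\sqrt{\mathcal Q(\Delta)}$. Thus $\mathcal Q(\Delta)\gtrsim_Pn/(T\log^6n)$, which is of larger order than $k_*/T$. Since $\mathcal E(B_0)=O_P(\bar k^{-2\beta}/n)=O_P(k_*/T)$, the triangle inequality gives $\mathcal E(\widehat A)\gtrsim_Pk_*/T$. ∎

### F Results related to Sobolev spaces and proof of Theorem 4

**Lemma 4.** *For an integer $\alpha\ge1$, the space $W^{\alpha,2}$ satisfies Assumption 1. Moreover, for fixed $(y_0,y_1)\ne(0,0)$ and large $\ell$,*

$$\sum_{j\le\ell}\{y_1\phi_j(1)-y_0\phi_j(0)\}^2\ge c\,\ell.$$

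*Proof.* Assumption 1a is classical. The Gagliardo–Nirenberg inequality $\|f\|_\infty^2\le C\|f\|^{2-1/\alpha}\|f\|_{\mathcal H}^{1/\alpha}$ gives $\|f\|_\infty^2\le C\ell\|f\|^2$ on $V_\ell$. This is the upper bound in Assumption 1b, and it implies (7).

For the lower bound, let $f$ be a smooth bump of width $1/(c_0\ell)$ with $f(s)=1$. Then $\|f\|^2\le C/(c_0\ell)$ and $\|f\|_{\mathcal H}^2\le C(c_0\ell)^{2\alpha-1}$. By (7), $\|f-\Pi_\ell f\|_\infty^2\le Cc_0^{2\alpha-1}$. For small $c_0$, therefore,

$$\tfrac14\le(\Pi_\ell f)(s)^2\le\|f\|^2\sum_{j\le\ell}\phi_j(s)^2.$$

For the last claim, center the bump at an endpoint whose coefficient $y_i$ is nonzero. Apply the same argument to $y_1(\Pi_\ell f)(1)-y_0(\Pi_\ell f)(0)$. ∎

*Proof of Theorem 4.* Since $\beta>2$, we have $\mathbb E\|X\|_{(2)}^2<\infty$. By continuity, $X$ equals its expansion at every point, so (10) holds on this grid.

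Under Assumption 3, the proofs of Propositions 1 and 2, Lemma 3 and Theorem 3 otherwise use the grid only through Lemma 2. They need the lower bound in Lemma 2b for a single function $a=\int\psi(r)A(r,\cdot)\,dr$. We can choose $\psi$ so that $(a(0),a(1))\ne(0,0)$. It therefore suffices to verify Lemma 2 for this $a$, with $\bar n=n^2$ and $\ell_n=\lfloor\sqrt n/\log n\rfloor$.

Interpolation between $\mathcal L^2$ and $W^{\alpha,2}$ gives $\|f\|_{W^{i,2}}\le C\|f\|_{(i)}$ for $i=1,2$. For $\nu\ge1$,

$$\big|\|f\|_n^2-\|f\|^2\big|\le\frac2n\|f\|\,\|f'\|\le\frac{C\ell_n}n\big(\|f\|^2+\ell_n^{-2\nu}\|f\|_{(\nu)}^2\big).$$

This is part a.

The trapezoidal rule integrates a function $g$ with error at most $Cn^{-2}\int|g''|$. Applying this to $g=hf$ with $\|h\|_{\mathcal H}\le1$ gives

$$\Big\|(J_n-J)f-\frac{f(1)\mathbb K_1-f(0)\mathbb K_0}{2n}\Big\|_{\mathcal H}\le\frac C{n^2}\|f\|_{(2)}.\tag{22}$$

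Take $f=\phi_j$ for $j\le\ell\le\ell_n$. The squared remainders sum to at most $C\ell^5/n^4=o(\ell/n^2)$. Assumption 1b and Lemma 4 now give the two bounds in part b.

Finally, for $\ell\ge1$ we have $\sup_s\mathbb ER_\ell(s)^2\le C\ell^{-2\beta}$ and $\mathbb E\|R_\ell\|_{(2)}^2\le C\ell^{4-2\beta}$. By (22),

$$\mathbb E\|(J_n-J)R_\ell\|_{\mathcal H}^2\le C\ell^{-2\beta}\big(n^{-2}+\ell^4n^{-4}\big)\le C\omega_\ell/n^2.$$

For $\ell=0$, the same argument applies with $f=X$. This proves part c. ∎
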